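# Breaking Even: A Meta-Algorithm for Nonnegative Constant Regret in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious Optimism accelerates learning in games by slowing down any player whose regret becomes too negative. We ask how negative that regret still gets, and whether fast learning needs negative regret at all. We first show that the worst-case order is exactly $-\sqrt T$, and that it is attained in a fixed game with four players and three actions each. We then introduce *Break-Even FTRL* (BEFTRL), a deterministic uncoupled meta-algorithm for which, with the entropic regularizer,
$$0\le \mathrm{Reg}_i^{(T)}\le 66\,n^4\log d_i$$
in self-play in every finite $n$-player game, for every player $i$ with $d_i$ actions and every round $T$. To our knowledge, these are the first efficient dynamics whose individual regret is bounded on both sides, independently of the horizon. They reach an $\epsilon$-approximate information-value-free coarse correlated equilibrium in $O(n^4\log d/\epsilon)$ rounds, improving the $\epsilon^{-2}$ dependence of the known no-regret approach.

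## 1 Introduction

When all players of a game have small regret, their empirical play is an approximate coarse correlated equilibrium (CCE). Optimistic algorithms keep the *sum* of the regrets bounded [Syrgkanis et al. 2015]. Individual regrets are harder to control, because one player's negative regret can hide another's positive regret.

*Cautious Optimism* [Soleymani, Piliouras, and Farina 2025; henceforth SPF] addresses this by lowering the learning rate of a player who outperforms every fixed action. The resulting algorithm, COFTRL, is designed to stop negative regret from running away, and it has $O(\log T)$ regret. Its analysis, however, concerns $\max\{\mathrm{Reg},0\}$ and does not bound the regret from below. This leaves a basic question.

> *How negative does the regret of a cautious learner get? Can uncoupled learners keep the regret itself nonnegative and bounded?*

There are two reasons for doubt. First, if optimistic mirror descent with smooth regularizers has nonnegative regrets, it quickly finds an approximate Nash equilibrium [Anagnostides et al. 2022], which is a PPAD-hard task. Second, simply refusing to slow down is costly: with a fixed step size, Optimistic Hedge can incur regret $2^{\Omega(nd)}$ when there are at least three players [Dagan et al. 2026].

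We show that caution only slows the growth of negative regret to $\sqrt T$, and that a different mechanism removes it entirely.

### 1.1 Prior Work and Context

**Upper bounds.** Polylogarithmic and logarithmic regret were obtained by Daskalakis et al. [2021], Farina et al. [2022a], and SPF. Liu et al. [2026] and Abbadi et al. [2026] removed the dependence on $T$. The best upper bound is $O(\sqrt n\log d)$ [Soleymani and Piliouras 2026; Ha and Luo 2026]. These four constant-regret algorithms all damp the learning of a player who is doing well, and their guarantees are one-sided. Clairvoyant MWU [Piliouras et al. 2022] keeps a fixed step size, but controls regret only on a subsequence of rounds.

**Two-sided bounds.** Follow-the-Regularized-Leader (FTRL) with a fixed step size never has negative regret [Gofer and Mansour 2016; see also Guzmán et al. 2021]. Tuned multiplicative weights (MWU) therefore has regret in $[0,O(\sqrt{T\log d})]$. In continuous time, FTRL has constant regret [Kwon and Mertikopoulos 2017], so the difficulty lies in discrete time.

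**Zero-regret equilibria.** The CCEs in which every regret is exactly zero form the *reduced Hannan set* [Viossat and Zapechelnyuk 2013]. In work on algorithmic collusion they are called *information-value-free*. Anagnostides and Zheng [2026] show that computing one to exponential precision is at least as hard as P-matrix linear complementarity. They also point out that regret matching and FTRL give a fully polynomial approximation scheme. With the standard regret bounds, this takes order $\epsilon^{-2}$ rounds.

| Method | Regret is at least | Regret is at most |
|---|---|---|
| MWU, tuned to $T$ | $0$ | $O(\sqrt{T\log d})$ |
| Entropic COFTRL [SPF] | $-O(\sqrt T)$, tight **[this paper]** | $O(n\log^2 d\log T)$ |
| Liu et al. [2026] | – | $O(n^{21}\log^4 d)$ |
| Abbadi et al. [2026] | – | $O(n^3\log^2 d)$ |
| Soleymani and Piliouras [2026]; Ha and Luo [2026] | – | $O(\sqrt n\log d)$ |
| Entropic BEFTRL **[this paper]** | $0$ | $O(n^4\log d)$ |

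*Table 1. Individual regret in self-play, with $n$ players and at most $d$ actions each. A dash means that we know of no nontrivial bound.*

### 1.2 Contributions and Techniques

Theorem 3.1 determines the worst-case negative regret of COFTRL. Our main result, Theorem 5.5, gives nonnegative constant regret for a class of regularizers that players may mix and match. Its dependence on $d$ is optimal for deterministic dynamics. Its dependence on $n$ is worse than that of the best one-sided bounds.

BEFTRL plays in blocks of fixed length and rests on two tools.

1. **Exact erasure.** The players can try out a strategy profile and then cancel its effect on every regret, by overshooting one player at a time. The empirical distribution of a whole block is then exactly one product distribution. This turns the usual hybrid argument into a schedule of play.
2. **Finite settlement.** An uncoupled procedure solves an implicit update in $n^2$ trials, with an error that is small relative to *each player's own* incentive to move. No additive error is left to accumulate over time.

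Several ingredients come from earlier work. Implicit steps go back to Nemirovski [2004] and, in games, to Piliouras et al. [2022]. Relative-error criteria for such steps, in a single global norm, are due to Solodov and Svaiter [1999]. Our multiplicative tilt has the form used by Soleymani and Piliouras [2026]. Changing behavior according to whether one is winning is the idea of Bowling and Veloso [2002] and SPF, and Ha and Luo [2026] also use soft regret as the test.

### 1.3 Organization of the Paper

Section 2 fixes the model, and Section 3 studies COFTRL. Section 4 defines BEFTRL, Section 5 analyzes it, and Section 6 gives variants. All proofs are in the appendix.

## 2 Finite Games and Learning Dynamics

There are $n\ge2$ players. Player $i$ has $d_i\ge2$ actions and a utility function $\mathcal U_i$ with values in $[0,1]$, and $d=\max_i d_i$. In round $t$ the players simultaneously choose mixed strategies $x_i^{(t)}$. Player $i$ then observes only $\nu_i(x^{(t)})$, where $\nu_i(x)[a]=\mathbb E_{s_{-i}\sim x_{-i}}\,\mathcal U_i(a,s_{-i})$. Each player knows $n$, its own index, and the round number.

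Let $u_i(x)=\nu_i(x)-\langle\nu_i(x),x_i\rangle\mathbf 1\in[-1,1]^{d_i}$. This vector is linear in the joint distribution $\otimes x=x_1\otimes\dots\otimes x_n$, since
$$u_i(x)[a]=\mathbb E_{s\sim\otimes x}\big[\mathcal U_i(a,s_{-i})-\mathcal U_i(s)\big].\tag{2.1}$$
Write $u_i^{(t)}=u_i(x^{(t)})$, $u_i^{(0)}=0$, and $U_i^{(t)}=\sum_{\tau<t}u_i^{(\tau)}$. The regret is
$$\mathrm{Reg}_i^{(T)}=\max_a U_i^{(T+1)}[a].$$

A distribution $\sigma$ over action profiles is an *$\epsilon$-information-value-free CCE* if, for every $i$,
$$\Big|\max_a\mathbb E_{s\sim\sigma}\big[\mathcal U_i(a,s_{-i})-\mathcal U_i(s)\big]\Big|\le\epsilon .$$
For the empirical play $\frac1T\sum_{t\le T}\otimes x^{(t)}$, the left side equals $|\mathrm{Reg}_i^{(T)}|/T$.

For a regularizer $\psi$, let $\psi^*(\theta)=\max_x\{\langle\theta,x\rangle-\psi(x)\}$, where $x$ ranges over the simplex. We omit the player index when it is clear.

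## 3 Negative Regret of Cautious Optimism

Following SPF, call $\psi$ *$\gamma$-intrinsically Lipschitz* if $|\psi(x')-\psi(x)|^2\le\gamma D_\psi(x'\|x)$, where $D_\psi$ is the Bregman divergence. Given $\alpha>0$ and a learning-rate cap $\lambda_{\max}$, COFTRL sets $r^{(t)}=U^{(t)}+u^{(t-1)}$. It chooses $(\lambda^{(t)},x^{(t)})$ to maximize $J_{r^{(t)}}$, where
$$J_r(\lambda,x)=\alpha\log\lambda+\lambda\langle r,x\rangle-\psi(x),\qquad \lambda\in(0,\lambda_{\max}].$$
For a strongly convex, $\gamma$-intrinsically Lipschitz $\psi$ and $\alpha>\gamma$, the maximizer is unique [SPF, Theorem 3.5].

**Theorem 3.1 (Negative regret of COFTRL).** *The following hold, with constants independent of $T$.*

*(a) Let $\psi$ be bounded, $\gamma$-intrinsically Lipschitz, and $\mu$-strongly convex in $\ell_1$. If $\alpha\ge4\gamma+\mu$ and $\lambda_{\max}\le3\gamma/80$, then $\mathrm{Reg}^{(T)}\ge-O(\sqrt T)$ against any opponents.*

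*(b) Let $\psi$ be a strongly convex, permutation-symmetric regularizer on three actions that is $C^2$ near the uniform distribution. Fix any $\alpha,\lambda_{\max}$ for which every $J_r$ has a unique maximizer. There is a four-player game in which self-play gives $\mathrm{Reg}_i^{(T)}=-\Theta(\sqrt T)$ for every player as $T\to\infty$.*

Part (b) covers negative entropy, the log regularizer, squared $\ell_p$ norms, and Tsallis entropies. In that game, play circles forever in the interior of the simplex. The potential $\max J_U$ is about $\alpha\log\lambda$ and falls by $\Theta(\lambda^2)$ per round. This forces $\lambda^{(t)}=\Theta(t^{-1/2})$, and the regret is $-\Theta(1/\lambda^{(t)})$.

## 4 Break-Even FTRL

We use the parameters
$$Q=n^2,\qquad K=(2n+1)Q,\qquad \kappa=\frac1{6n},\qquad \eta=\frac{\kappa}{4K}=\frac1{24nK}.$$
A block has $K$ rounds, of which $Q$ are trials.

### 4.1 Regularizers and Soft Regret

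**Definition 4.1.** A regularizer is *admissible* if $\psi(x)=\sum_a f(x[a])$, where $f$ is continuous on $[0,1]$, is $C^2$ on $(0,1]$, and satisfies $f''(z)\ge1/z$. Its *range* is $\mathcal R=\max\psi-\min\psi$.

Negative entropy is admissible, with $\mathcal R=\log d_i$. So are the Tsallis entropies, scaled as $f(z)=(z-z^q)/(q(1-q))$ for $q\in(0,1)$.

The *soft regret* is $\Phi(U)=(\psi^*(\eta U)-\psi^*(0))/\eta$. It is convex and $1$-Lipschitz in $\ell_\infty$. Directly from the definition,
$$\Phi(U+c\mathbf 1)=\Phi(U)+c,\qquad \Phi(U)\le\max_aU[a]\le\Phi(U)+\mathcal R/\eta.\tag{4.1}$$
For a distribution $b$ with full support, let $\langle g,m\rangle_b=\sum_ab[a]g[a]m[a]$, with norm $\|\cdot\|_b$.

**Lemma 4.2.** *Let $\psi$ be admissible and $b=\nabla\psi^*(\theta)$. Then $b$ has full support. If $\langle g,b\rangle=0$ and $\|g\|_\infty\le\frac14$, then*
$$\psi^*(\theta+g)\le\psi^*(\theta)+\|g\|_b^2,\qquad \|\nabla\psi^*(\theta+g)-b\|_1^2\le2\|g\|_b^2 .$$

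### 4.2 The Algorithm

In each block, a player fixes a *base* strategy $b$ and plays small modifications of it. A *tilt* is a vector $m$ with $\langle m,b\rangle=0$. It defines
$$b^{m}[a]=b[a]\,(1+\kappa\, m[a]).$$

**Algorithm 1 (BEFTRL, one block for player $i$).** Let $U$ be the current regret vector.

1. Set $b\leftarrow\nabla\psi^*(\eta U)$. Be *active* in this block if $\Phi(U)\ge K$, and *passive* otherwise.
2. Set $m\leftarrow0$. For each phase $\ell=1,\dots,n$ and each step $k=0,\dots,n-1$:
   - **Probe** (one round). Play $b^m$, observe $\nu$, and set $g\leftarrow\nu-\langle\nu,b\rangle\mathbf 1$.
   - **Erase** ($n$ rounds). In the $j$-th of these rounds, play $b$ if $i<j$, play $b^{-jm}$ if $i=j$, and play $b^m$ if $i>j$.
   - **Revise** (active players only). Let $v=\|m-g\|_b-\frac12\|g\|_b$, and apply the matching rule, if any.
     - *Adopt:* if $k=0$ and $m=0$, set $m\leftarrow g$.
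     - *Repair:* if $k\ge1$, $m\ne0$ and $0<v\le\frac12\|g\|_b$, move $m$ straight toward $g$ by $\|\cdot\|_b$-distance $2v$.
     - *Drop:* if $k\ge1$, $m\neq0$ and $v>\frac12\|g\|_b$, set $m\leftarrow0$.
3. **Commit** ($n$ segments of $Q$ rounds). Throughout segment $j$, play $b^m$ if $i<j$, play $b^{(n+j+1)m}$ if $i=j$, and play $b$ if $i>j$.

In a repair we have $2v\le\|m-g\|_b$. Hence every tilt is a convex combination of $0$ and observed vectors $g$, and $\|m\|_\infty\le1$. Since $(2n+1)\kappa<\frac12$, all played vectors are distributions, whatever the feedback. A passive player simply plays $b$ throughout the block. The cost is $O(d_i)$ per round, plus one FTRL step per block.

We say that a player *follows the protocol* if it executes lines 2 and 3 in every block, with any full-support base and either mode.

## 5 Analysis of Break-Even FTRL

In Steps I–III we fix a block in which all players follow the protocol. We write $b$ and $m$ for the profiles of bases and tilts.

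### 5.1 Step I: A Block Is One Product Distribution

**Lemma 5.1 (Exact erasure).** *If $m$ is the final tilt profile, then*
$$\sum_{t\in\text{block}}\otimes x^{(t)}=K\cdot b_1^{m_1}\otimes\dots\otimes b_n^{m_n}.$$

By (2.1), every regret vector changes exactly as if the final profile had been played in all $K$ rounds.

### 5.2 Step II: The Tilts Settle in Finite Time

Define the *signal* of player $i$ by $g_i(m)=\nu_i(b^m)-\langle\nu_i(b^m),b_i\rangle\mathbf 1$. This is the vector computed in a probe.

**Lemma 5.2.** *For tilt profiles with entries in $[-1,1]$,*
$$\|g_i(m)-g_i(m')\|_{b_i}\le\tfrac1{12}\max_j\|m_j-m_j'\|_{b_j}.$$

The plain iteration $m\leftarrow g(m)$ therefore converges geometrically. That is not enough for constant regret. Its error is small only relative to the largest signal in the game, so a player with a much weaker signal may lose a little in every block. The revision rules give a relative guarantee to everyone.

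**Theorem 5.3 (Finite settlement).** *The final tilt profile satisfies, for every active player $i$,*
$$\|m_i-g_i(m)\|_{b_i}\le\tfrac12\|g_i(m)\|_{b_i}.$$

The proof counts players twice. The largest mover in a step never moves again in that phase, and the largest adopter in a phase never moves again in that block. No player needs to know who these are.

### 5.3 Step III: Active Blocks Do Not Raise Soft Regret

**Proposition 5.4.** *Suppose an active player uses the base $b_i=\nabla\psi^*(\eta U)$ with $\psi$ admissible. Let $U^+$ be its regret vector after the block, and let $b_i^+=\nabla\psi^*(\eta U^+)$. Then*
$$\Phi(U^+)\le\Phi(U)-\frac1{2\eta}\|b_i^+-b_i\|_1^2 .$$

Unlike the usual bounds for optimistic algorithms, this inequality has no term for the variation of utilities. It holds for each player separately, however long the others keep moving.

### 5.4 Step IV: Regret Analysis

Active blocks cannot raise $\Phi$, and by convexity passive blocks cannot lower it. The test in line 1 therefore confines $\Phi$ to a bounded interval.

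**Theorem 5.5 (Main theorem).** *Suppose player $i$ runs BEFTRL with an admissible regularizer of range $\mathcal R_i$. For every $T\ge1$:*

*(a) Against arbitrary opponents, $\mathrm{Reg}_i^{(T)}\ge0$.*

*(b) If all opponents follow the protocol, then $\mathrm{Reg}_i^{(T)}\le3K+24nK\mathcal R_i$.*

*In particular, self-play with negative entropy gives $0\le\mathrm{Reg}_i^{(T)}\le66\,n^4\log d_i$.*

**Corollary 5.6.** *After $T$ rounds of entropic BEFTRL, the empirical play is a $(66\,n^4\log d)/T$-information-value-free CCE.*

Every deterministic dynamics incurs regret $\Omega(\min\{T,\log d\})$ in some $d\times d$ zero-sum game [Tsuchiya 2026, Corollary 1]. Adding dummy players preserves this bound. Thus, for each fixed $n$, the optimal worst-case value of $\sup_T\max_i|\mathrm{Reg}_i^{(T)}|$ over deterministic uncoupled dynamics is $\Theta(\log d)$.

## 6 Variants and Special Instances

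**Keeping the surplus.** COFTRL asks a successful player to slow down for the sake of the others. Theorem 5.5(b) does not depend on the opponents' modes, so a player may instead collect negative regret without harming anyone's guarantee.

**Proposition 6.1.** *Suppose all players follow the protocol, and player $i$ runs BEFTRL but is always active. If $b^{(e)}$ is its base in block $e$, then*
$$\mathrm{Reg}_i^{(EK)}\le\frac1\eta\Big(\mathcal R_i-\frac12\sum_{e=1}^E\|b^{(e+1)}-b^{(e)}\|_1^2\Big).$$

**Known horizons.** For moderate $T$, the plain iteration gives a better dependence on $n$.

**Proposition 6.2.** *Given $T\ge2$, use $Q=\lceil\log T\rceil$ probes per block, with $K$ and $\eta$ changed accordingly, and replace the revision rules by $m\leftarrow g$. Then entropic self-play gives $0\le\mathrm{Reg}_i^{(t)}\le O(n^2\log d_i\log T)$ for all $t\le T$.*

**Adversarial utilities.** The proof of Theorem 5.5 shows that $\Phi\le2K$ at block boundaries in self-play. As in SPF, a player can switch to anytime MWU when this first fails, at which point $\Phi\le3K$. Self-play is unchanged, and the entropic instance has regret at most $O(n^4\log d_i+\sqrt{T\log d_i})$ against any opponents. Nonnegativity is then guaranteed only up to the switch.

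**Polyhedral games.** Suppose utilities are multilinear and a player's strategy set is a polytope with vertex set $\mathcal V\subseteq\{0,1\}^D$, as in extensive-form games. Running entropic BEFTRL on the vertices gives regret in $[0,66\,n^4\log|\mathcal V|]$.

This can be done efficiently, because $U$, $g$ and $m$ are affine functions of the vertex. Let $\bar z$ and $\Sigma$ be the mean and covariance of $b$. A tilt $m[z]=\langle w,z-\bar z\rangle$ has $\|m\|_b^2=w^\top\Sigma w$, and $b^{cm}$ has mean $\bar z+c\kappa\Sigma w$. A block therefore needs only the normalizing constant and the first two moments of $b$. These take $O(D^2)$ evaluations of the polyhedral kernel [Farina et al. 2022b; SPF, Section 9.2].

## 7 Conclusion

Cautious Optimism limits negative regret to order $\sqrt T$, but constant regret is possible with no negative regret at all. Two questions remain. We do not know whether the factor $n^4$ can be lowered to the $\sqrt n$ available for one-sided regret. Exact erasure also relies on multilinearity, so two-sided regret in general convex games is open.

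## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. ICML 2022.
- I. Anagnostides, W. Zheng. Algorithmic collusion and the complexity of information-value-free equilibria. arXiv:2609.22757, 2026.
- M. Bowling, M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 2002.
- Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.
- C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. NeurIPS 2022a.
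- G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML 2022b.
- E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
- C. Guzmán, N. Mehta, A. Mortazavi. Best-case lower bounds in online learning. NeurIPS 2021.
- J. Ha, H. Luo. Cautiously adaptive Optimistic Hedge in general-sum games. arXiv:2611.41020, 2026.
- J. Kwon, P. Mertikopoulos. A continuous-time approach to online optimization. *Journal of Dynamics and Games*, 2017.
- M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM Journal on Optimization*, 2004.
- G. Piliouras, R. Sim, S. Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. NeurIPS 2022.
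- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- A. Soleymani, G. Piliouras, G. Farina. Cautious Optimism: a meta-algorithm for near-constant regret in general games. arXiv:2506.05005, 2025.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.
- T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
- Y. Viossat, A. Zapechelnyuk. No-regret dynamics and fictitious play. *Journal of Economic Theory*, 2013.

# Appendix

## A Proofs for Section 3

Let $\Psi(r)=\max J_r$, with maximizer $(\lambda(r),x(r))$. By uniqueness, the maximizer is continuous in $r$ and $\nabla\Psi(r)=\lambda(r)x(r)$. In particular, $|\Psi(r^{(t)})-\Psi(U^{(t)})|\le\lambda_{\max}$. Optimality in $\lambda$ gives
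$$\alpha+\lambda(r)\langle r,x(r)\rangle\ge0,\quad\text{with equality if }\lambda(r)<\lambda_{\max}.\tag{A.1}$$
Write $\lambda_t=\lambda^{(t)}$ and $E_t=\exp(-2\Psi(U^{(t)})/\alpha)$.

### A.1 Proof of Theorem 3.1(a)

We use Theorem 5.4 and Proposition 5.5 of SPF. Combined with first-order optimality, they state the following. If $\|r'-r\|_\infty\le4$, then the respective maximizers satisfy $\lambda'/\lambda\in[\frac12,\frac32]$ and
$$J_r(\lambda,x)-J_r(\lambda',x')\ge\tfrac\gamma3(\lambda'/\lambda-1)^2+\tfrac\mu8\|x'-x\|_1^2 .$$

Apply this with $r=r^{(t)}$ and $r'=U^{(t)}$. Let $\Delta=|\lambda'/\lambda_t-1|+\|x'-x^{(t)}\|_1$. The right side is at least $c\Delta^2$ for a constant $c>0$, and $\|\lambda'x'-\lambda_tx^{(t)}\|_1\le\lambda_t\Delta$. Since $\|r'-r\|_\infty\le1$,
$$\Psi(U^{(t)})-J_{U^{(t)}}(\lambda_t,x^{(t)})\le\lambda_t\Delta-c\Delta^2\le\lambda_t^2/(4c).$$
Also $\langle u^{(t)},x^{(t)}\rangle=0$, so $\Psi(U^{(t+1)})\ge J_{U^{(t)}}(\lambda_t,x^{(t)})$. Hence $E_{t+1}\le E_t(1+O(\lambda_t^2))$.

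By (A.1), $\Psi(U^{(t)})\ge\alpha\log\lambda_t-O(1)$, which means $E_t\lambda_t^2=O(1)$. Thus $E_{T+1}=O(T)$. If $\mathrm{Reg}^{(T)}=-B<0$, then
$$\Psi(U^{(T+1)})\le\max_{\lambda>0}\{\alpha\log\lambda-\lambda B\}-\min\psi=-\alpha\log B+O(1).$$
Therefore $B^2=O(E_{T+1})=O(T)$. ∎

### A.2 Proof of Theorem 3.1(b)

**Coordinates.** Let $c$ be the uniform distribution. Identify the plane $\mathcal T=\{z\in\mathbb R^3:\langle z,\mathbf 1\rangle=0\}$ isometrically with $\mathbb C$, and write $r=\bar r\mathbf 1+r^\circ$ with $r^\circ\in\mathcal T$. Let $h$ be the restriction of $\psi^*$ to $\mathcal T$.

By symmetry and strong convexity, $z\mapsto\psi(c+z)$ has zero gradient at $0$, and its Hessian there is a positive multiple of the identity. So $\nabla h$ is $C^1$ near $0$, with $\nabla h(0)=0$ and $\nabla^2h(0)=\beta I$ for some $\beta>0$.

Put $w(r)=\lambda(r)r^\circ$, so that $x(r)=c+\nabla h(w(r))$. Let $p(w)=\alpha+\langle w,\nabla h(w)\rangle\ge\alpha$. Then (A.1) reads
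$$\frac1{\lambda(r)}=\max\Big\{\frac1{\lambda_{\max}},\ \frac{(-\bar r)_+}{p(w(r))}\Big\}.\tag{A.2}$$
Let $\rho>0$ be small. Until we fix $\rho$, the symbols $O$ and $o$ refer to $\rho\to0$ and are uniform in $r$ and $t$.

**A local estimate.** Let $(\lambda,w)$ and $(\lambda',w')$ correspond to $r$ and $r'$. If $|w|\le3\rho$ and $|r'-r|=O(\rho^4)$, we claim that
$$w'-w=\lambda\big((r'-r)^\circ+O(\rho^5)\big),\qquad\lambda'/\lambda=1+o(1).\tag{A.3}$$
First assume $|w'|\le4\rho$. On that disc $p$ is $O(\rho)$-Lipschitz, so (A.2) gives
$$|1/\lambda'-1/\lambda|\le O(\rho^4)+O(\rho)\,|w'-w|/\lambda .$$
Insert this into the identity
$$(r'-r)^\circ=(w'-w)/\lambda+(1/\lambda'-1/\lambda)\,w'.$$
We get $|w'-w|/\lambda=O(\rho^4)$, then $|1/\lambda'-1/\lambda|=O(\rho^4)$, and then (A.3). In particular, $|w'|\le3\rho+O(\rho^4)<4\rho$. By continuity along the segment from $r$ to $r'$, the assumption $|w'|\le4\rho$ always holds.

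**The game.** Define
$$G(\zeta)=\big(\sqrt{-1}+1-|\zeta-1|^2\big)(\zeta-1),\qquad F(z)=\rho^4\,G\big(z/(\beta\rho)\big).$$
The map $F:\mathcal T\to\mathcal T$ is a real polynomial of degree three with coefficients $O(\rho)$. Let $\tilde F$ be its polarization, the symmetric multi-affine map with $\tilde F(z,z,z)=F(z)$. With $e_a$ the standard basis vectors, give the four players the utilities
$$\mathcal U_i(s)=\tfrac12+\tilde F\big((e_{s_j}-c)_{j\ne i}\big)[s_i].$$
These lie in $[0,1]$ for small $\rho$. By symmetry, all players use the same strategy $c+z^{(t)}$, and
$$u^{(t)}=F(z^{(t)})-\langle F(z^{(t)}),z^{(t)}\rangle\mathbf 1.$$
Let $\zeta_t=w(r^{(t)})/\rho$. If $|\zeta_t|\le3$, then
$$|u^{(t)}|=O(\rho^4),\qquad (u^{(t)})^\circ=\rho^4\big(G(\zeta_t)+o(1)\big).\tag{A.4}$$

**Play stays in an annulus.** We show by induction that $a_t=|\zeta_t-1|$ lies in $[\frac12,\frac32]$. We have $a_1=1$ and $r^{(t+1)}-r^{(t)}=2u^{(t)}-u^{(t-1)}$. By (A.3) and (A.4), each step of $\zeta_t$ has length $O(\rho^3)$, which handles $a_2$. For $t\ge2$, the same estimates give $\zeta_{t+1}=\zeta_t+\lambda_t\rho^3(G(\zeta_t)+o(1))$. Therefore
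$$a_{t+1}^2-a_t^2=2\lambda_t\rho^3\big(a_t^2(1-a_t^2)+o(1)\big).$$
This is positive for $a_t\in[\frac12,\frac34]$ and negative for $a_t\in[\frac54,\frac32]$. Since the steps are short, the induction closes. In particular, $\frac12\le|G(\zeta_t)|\le3$ for all $t$.

**The potential falls.** For $t\ge2$ and $\tau\in[0,1]$, let $r_\tau=U^{(t)}+\tau u^{(t)}=r^{(t)}+\tau u^{(t)}-u^{(t-1)}$. By (A.3) and (A.4),
$$x(r_\tau)-x^{(t)}=\beta\lambda_t\rho^4\big((\tau-1)G(\zeta_t)+o(1)\big).$$
Using $\langle x^{(t)},u^{(t)}\rangle=0$, we obtain
$$\Psi(U^{(t+1)})-\Psi(U^{(t)})=\int_0^1\lambda(r_\tau)\big\langle x(r_\tau)-x^{(t)},u^{(t)}\big\rangle\,d\tau=-\beta\lambda_t^2\rho^8\big(\tfrac12|G(\zeta_t)|^2+o(1)\big).$$
Now fix a sufficiently small $\rho\le\alpha/6$. From here on, constants may depend on $\rho$, and the increment above is $-\Theta(\lambda_t^2)$.

**Conclusion.** We have $\Psi(U^{(t)})=\alpha\log\lambda_t+O(1)$. The lower bound follows from (A.1), and so does the upper bound when $\lambda_t<\lambda_{\max}$. When $\lambda_t=\lambda_{\max}$, the upper bound follows from $\Psi(U^{(t)})\le\Psi(U^{(2)})$.

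So $E_t=\Theta(\lambda_t^{-2})$, and $E_{t+1}-E_t=E_t\cdot\Theta(\lambda_t^2)=\Theta(1)$. Hence $\lambda_t=\Theta(t^{-1/2})$. For large $t$ the cap is inactive, and (A.2) gives $r^{(t)}=(w-p(w)\mathbf 1)/\lambda_t$ with $|w|\le\alpha/2$. Every coordinate of this vector is $-\Theta(\sqrt t)$, and $\|U^{(t)}-r^{(t)}\|_\infty\le1$. ∎

## B Proofs for Sections 4 and 5

### B.1 Proof of Lemma 4.2

Since $f'(z)\le f'(1)+\log z\to-\infty$ as $z\to0$, the maximizer $x(\tau)=\nabla\psi^*(\theta+\tau g)$ has full support. Differentiating its optimality conditions gives
$$\dot x[a]=\omega_a(g[a]-\bar g),\qquad\omega_a=1/f''(x[a])\le x[a],$$
where $\bar g$ is the $\omega$-weighted mean of $g$. Thus $|\dot x[a]|\le x[a]/2$, so $x[a]\le2b[a]$ for $\tau\in[0,1]$. It follows that
$$\frac{d^2}{d\tau^2}\psi^*(\theta+\tau g)=\sum_a\omega_a(g[a]-\bar g)^2\le\sum_a\omega_ag[a]^2\le2\|g\|_b^2 .$$
The first derivative at $\tau=0$ is $\langle g,b\rangle=0$, which proves the first inequality. By Cauchy–Schwarz, $\|\dot x\|_1^2\le\sum_a\omega_a(g[a]-\bar g)^2\le2\|g\|_b^2$, which proves the second. ∎

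### B.2 Proof of Lemma 5.1

Consider a probe with tilts $m$, and let
$$P_j=b_1\otimes\dots\otimes b_j\otimes b_{j+1}^{m_{j+1}}\otimes\dots\otimes b_n^{m_n}.$$
The probe contributes $P_0$. Suppose the probe and the first $j-1$ erasing rounds sum to $jP_{j-1}$. The next round differs from $P_{j-1}$ only in factor $j$, and
$$j\,b_j^{m_j}+b_j^{-jm_j}=(j+1)\,b_j .$$
So the sum becomes $(j+1)P_j$. Each probe and its erasure thus contribute $(n+1)\cdot\otimes b$, and line 2 contributes $(n+1)Q\cdot\otimes b$.

For the final tilts $m$, let
$$P_j'=b_1^{m_1}\otimes\dots\otimes b_j^{m_j}\otimes b_{j+1}\otimes\dots\otimes b_n.$$
Suppose the total before segment $j$ is $(n+j)QP'_{j-1}$, as it is for $j=1$. The segment differs from $P'_{j-1}$ only in factor $j$, and
$$(n+j)\,b_j+b_j^{(n+j+1)m_j}=(n+j+1)\,b_j^{m_j}.$$
So the total after the segment is $(n+j+1)QP_j'$. At $j=n$ this is $KP_n'$. ∎

### B.3 Proof of Lemma 5.2

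Subtracting the mean is an orthogonal projection for $\langle\cdot,\cdot\rangle_{b_i}$, and utilities lie in $[0,1]$. Therefore
$$\|g_i(m)-g_i(m')\|_{b_i}\le\|\nu_i(b^m)-\nu_i(b^{m'})\|_\infty\le\frac12\sum_{j\ne i}\big\|b_j^{m_j}-b_j^{m_j'}\big\|_1\le\frac\kappa2\sum_{j\neq i}\|m_j-m_j'\|_{b_j}.$$
The last step is Cauchy–Schwarz. Finally, $n\kappa/2=1/12$. ∎

### B.4 Proof of Theorem 5.3

Passive players never change their tilts, so "player" here means active player. All norms are those of the player's own base. Define the *slack*
$$S(m,g)=\tfrac12\|g\|-\|m-g\|.$$
It is $\frac32$-Lipschitz in $g$, and the quantity $v$ in Algorithm 1 equals $-S(m,g)$. The three rules have the following effects.

- An adoption moves the tilt by $\|g\|$ and leaves slack $\|g\|/2$.
- A repair moves the tilt by $2v$ and leaves slack $v>0$. The new tilt is nonzero, because $S(0,g)\le0$.
- A drop has $\|g\|<2v$, and moves the tilt by $\|m\|\le v+\frac32\|g\|<4v$.

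Thus *an adoption or repair of length $\delta$ leaves slack $\delta/2$.*

Call a profile $m$ *stable* if $S(m_i,g_i(m))\ge0$ whenever $m_i\ne0$. The initial profile $0$ is stable.

**Each phase ends at a stable profile.** Suppose a phase starts at a stable profile $m^0$. Let $m^k$ be the profile before step $k$, and put
$$g^k=g(m^k),\qquad\delta_k=\max_i\|m_i^{k+1}-m_i^k\|.$$
The phase ends at $m^n$. For the analysis only, we also apply the rules at a step $k=n$.

After every step $k$, each player with $m_i^{k+1}\neq0$ has $S(m_i^{k+1},g_i^k)\ge0$. By Lemma 5.2, a player who moves at a step $k\ge1$ therefore has
$$v\le\tfrac32\cdot\tfrac1{12}\,\delta_{k-1}=\tfrac18\delta_{k-1}.\tag{B.1}$$
Its move has length at most $4v$, so $\delta_k\le\delta_{k-1}/2$. Using Lemma 5.2 again,
$$\|g_i^{k'}-g_i^k\|\le\delta_k/6\qquad\text{for all } i \text{ and } k\le k'\le n.\tag{B.2}$$

Suppose $\delta_k>0$, and take a player who moves by $\delta_k$ at step $k$. If it drops, its tilt stays zero for the rest of the phase. Otherwise it has slack $\delta_k/2$, of which it loses at most $\delta_k/4$ during the phase, by (B.2). In both cases it does not move again in this phase.

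If $\delta_n>0$, then $\delta_0,\dots,\delta_n$ are all positive, and we obtain $n+1$ distinct players. So $\delta_n=0$. A nonzero tilt with negative slack would have moved at step $n$, so $m^n$ is stable.

**After $n$ phases, zero tilts have zero signals.** Let $s_\ell$ be the largest signal norm among players with zero tilt at the start of phase $\ell$, or $0$ if there are none. This equals $\delta_0$ for that phase. Define $s_{n+1}$ in the same way for the final profile.

Consider a player whose tilt is zero at the end of phase $\ell$. Either its signal was zero at step $0$, or it dropped during the phase. In the second case, its signal at that moment had norm less than $2v\le s_\ell/4$, by (B.1). Together with (B.2), this gives
$$s_{\ell+1}\le s_\ell/4+s_\ell/6\le s_\ell/2.$$
Consequently, from the start of phase $\ell$ onward, each signal changes by at most $(s_\ell+s_{\ell+1}+\cdots)/6\le s_\ell/3$.

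If $s_\ell>0$, some player adopts a tilt of norm $s_\ell$ in phase $\ell$. Its slack stays at least $s_\ell/2-\frac32\cdot s_\ell/3=0$, so it keeps this nonzero tilt to the end.

If $s_{n+1}>0$, then $s_1,\dots,s_n$ are all positive. We then have $n$ distinct players with nonzero final tilts and one more with zero final tilt, which is impossible. So $s_{n+1}=0$.

At the final profile, players with $m_i\ne0$ satisfy the theorem by stability. Players with $m_i=0$ satisfy it because $g_i(m)=0$. ∎

### B.5 Proof of Proposition 5.4

Write $b$, $m$ and $g$ for this player's base, final tilt, and signal at the final profile. By Lemma 5.1 and (2.1),
$$U^+=U+Kg-K\kappa\langle g,m\rangle_b\mathbf 1 .$$
By Theorem 5.3,
$$\langle g,m\rangle_b\ge\|g\|_b^2-\|g\|_b\|m-g\|_b\ge\tfrac12\|g\|_b^2.$$
Since $\|\eta Kg\|_\infty\le\kappa/4$, Lemma 4.2 applies to $\eta Kg$. With (4.1) and $\kappa=4\eta K$, it gives
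$$\Phi(U^+)-\Phi(U)\le\eta K^2\|g\|_b^2-K\kappa\langle g,m\rangle_b\le-\eta K^2\|g\|_b^2.\tag{B.3}$$
Adding a multiple of $\mathbf 1$ does not change $\nabla\psi^*$. So the same lemma gives $\|b^+-b\|_1^2\le2\eta^2K^2\|g\|_b^2$, and the claim follows. ∎

### B.6 Proof of Theorem 5.5

Initially $\Phi=0$, and each round changes $\Phi$ by at most $1$.

(a) An active block starts with $\Phi\ge K$, so $\Phi\ge0$ throughout it. Now consider a passive block that starts at $U$. The player plays $b=\nabla\Phi(U)$ in every round, so every regret vector $U'$ reached in the block has $\langle b,U'-U\rangle=0$. Convexity gives $\Phi(U')\ge\Phi(U)$. By induction, $\Phi\ge0$ in every round, and (4.1) gives $\mathrm{Reg}_i^{(T)}\ge0$.

(b) A passive block starts with $\Phi<K$, so it ends with $\Phi<2K$. An active block does not raise $\Phi$, by Proposition 5.4. Hence $\Phi\le2K$ at all block boundaries, and $\Phi\le3K$ in all rounds. By (4.1),
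$$\mathrm{Reg}_i^{(T)}\le3K+\mathcal R_i/\eta=3K+24nK\mathcal R_i.$$
For $n\ge2$ we have $K\le\frac52n^3$. With negative entropy, the bound is therefore at most $\frac{15}2n^3+60n^4\log d_i\le66\,n^4\log d_i$. Dividing by $T$ gives Corollary 5.6. ∎

## C Proofs for Section 6

**Proof of Proposition 6.1.** Sum Proposition 5.4 over the $E$ blocks and apply (4.1). ∎

**Proof of Proposition 6.2.** Lemmas 5.1 and 5.2 and Theorem 5.5(a) hold for any $Q$ and for the new revision rule. By Lemma 5.2, the final tilt of each active player satisfies $\|m-g\|_b\le12^{-Q}\le1/T$. Hence
$$\langle g,m\rangle_b\ge\tfrac12\|g\|_b^2-\frac1{2T^2}.$$
By the first inequality in (B.3), an active block raises $\Phi$ by at most $K\kappa/(2T^2)$. Over the blocks completed by round $T$, these increases total at most $1$. The argument for Theorem 5.5(b) now gives
$$\mathrm{Reg}_i^{(t)}\le3K+1+24nK\log d_i\qquad(t\le T),$$
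where $K=(2n+1)\lceil\log T\rceil$. ∎
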